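# Reward-Conditioned Generation for Combinatorial Optimization from Pairwise Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator can often say which of two complete designs is better, while being unable to score either one. We study optimization under this feedback. The designs form a family $\mathcal X\subseteq\{0,1\}^D$, the reward is an unknown linear function with arbitrary real coefficients, and only feasible designs may be compared. Polynomially many comparisons are known to suffice, but polynomial running time was known only for particular families. For perfect matchings, it was known only in complete bipartite graphs.

We give a general polynomial-time algorithm based on reward-conditioned generation. It needs an optimizer for known linear rewards and a generator of designs with a prescribed integer pseudo-label. As a consequence, an optimal perfect matching of any graph can be found in randomized polynomial time from comparisons between perfect matchings alone. The same holds for common bases of linear matroids, arborescences, $T$-joins and planar cuts. For classes closed under a linear side constraint with small coefficients, comparisons are polynomially equivalent to known weights. Under Bradley–Terry noise, the algorithm finds an $\varepsilon$-optimal design in time polynomial in $D$ and $1/\varepsilon$, regardless of the size of the rewards.

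## 1 Introduction

Pairwise preferences are a common source of supervision in recommendation, crowdsourcing and the alignment of generative models. The objects being judged often have hard combinatorial structure, as assignments and schedules do. An incomplete or infeasible object then has no meaning to the evaluator and cannot be submitted as a query.

Cohen-Addad et al. [8] formalized this setting for linear rewards. They proved that $\tilde O(D^2)$ comparisons identify an optimum of any family in $\{0,1\}^D$, by a procedure that may take exponential time. They asked which problems can be solved efficiently, and in particular whether their procedure can be implemented for families that have an optimizer and a sampler.

Perfect matchings show the difficulty. Classical algorithms use partial matchings and dual variables, which cannot be compared. In a sparse graph, two perfect matchings may differ only along long cycles. The weights need not be identifiable, and they may span exponentially different scales. The algorithm of [8] for this problem is restricted to the graph $K_{n,n}$. We address two questions:

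> *Which computational access to a family makes optimization from preferences tractable?*
>
> *Does it cover perfect matchings in arbitrary graphs, with arbitrary real weights?*

**Our Approach.** We start from an idea of Li et al. [17] for offline black-box optimization. They fit a reward model, use it to pseudo-label designs, and generate new designs *conditioned on a target value* of the pseudo-label. Their analysis separates off-policy error within a latent subspace from error outside that subspace.

We condition on every target value in turn, which leads to one of two outcomes.

- Two generated designs have nearly the same predicted reward, and the model is uncertain about their difference. Comparing them improves the model whichever one wins.
- No such pair exists. The generated list then contains a proxy for the optimum that is accurate for every plausible reward at once.

In the second case, ranking the list yields an affine penalty that is almost zero at the optimum and large at some current candidate. Adding up these penalties takes the search to finer and finer scales. A volume argument shows that polynomially many are enough.

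**Contributions.**

1. We reduce optimization from preferences, in polynomial time, to linear optimization and conditional generation. Exact comparisons give an exact optimum, and ties need not be reported (Theorem 1).
2. We obtain polynomial-time algorithms for perfect matchings in arbitrary graphs and for several other classical families (Theorem 2).
3. We prove that comparisons are as powerful as known weights for classes closed under small linear side constraints (Theorem 3).
4. Under Bradley–Terry preferences, we obtain guarantees with no dependence on the magnitude of the reward (Theorem 4).

The results are theoretical. The polynomials have high degree, and we have not tried to reduce it.

## 2 Related Work

### 2.1 Optimization from Comparisons

The closest work is [8], whose query bound builds on inference dimension [14]. It gives efficient algorithms for matroid bases, for matroid intersection when *all* common independent sets can be compared, and for shortest paths when *walks* can be compared. It also develops two general tools.

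The first is an ellipsoid method on the weight vector. It reduces the problem to constructing a comparison-based certificate of optimality, and is applied to perfect matchings of $K_{n,n}$. The second groups solutions of equal weight when the weights are bounded integers. It is implemented algebraically for linear matroids. Our use of level sets is close in spirit to the second tool, but our levels are those of a learned model and the true weights are unrestricted.

Fox and Woodruff [11] treat symmetric submodular minimization, which includes weighted minimum cut. Barat et al. [4] study packing programs, comparing optimal solutions under chosen prices. Neither covers the families considered here.

### 2.2 Reward-Conditioned Generation

Generating a design from a desired reward was studied empirically in [15, 16] and analyzed for diffusion models in [17]. We borrow the cycle of reward learning, pseudo-labeling and conditioning, together with the form of the error decomposition. Our queries are adaptive, and our generators are combinatorial algorithms.

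### 2.3 Exact-Value Problems and Online Learning

Finding a solution of prescribed weight is a classical task [3, 6, 18]. It has been used as a subroutine for multiobjective [20] and nonlinear [5] optimization, where the underlying linear forms are known.

Our frames follow barycentric spanners [2]. Our reward update is a variant of the second-order perceptron [7] and the online Newton step [13]. Ranking by a tournament comes from [1], and Proposition 4 is an eluder-type argument [21]. Fixing constraints that have large dual multipliers goes back to Tardos [22].

## 3 Problem Setup

Let $\mathcal X\subseteq\{0,1\}^D$ be nonempty, with $D\ge2$. The reward is $f^*(x)=\theta^{*\top}x$ for an unknown $\theta^*\in\mathbb R^D$. Fix a maximizer $x^*\in\mathcal X$ and write
$$\mathtt{SubOpt}(x)=f^*(x^*)-f^*(x).$$
A query is a pair $x,y\in\mathcal X$, and the answer names a winner. We consider two kinds of feedback.

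- **$\tau$-accurate preferences.** The better design wins whenever $|f^*(x)-f^*(y)|>\tau$. Otherwise the answer is arbitrary. The comparison oracle of [8] provides the case $\tau=0$.
- **Bradley–Terry preferences.** Design $x$ wins with probability $1/(1+e^{f^*(y)-f^*(x)})$, independently across queries.

We access $\mathcal X$ through two procedures, neither of which involves $\theta^*$. A *penalty* is a rational affine function that is nonnegative on $\mathcal X$.

**Assumption 1 (Linear optimizer).** Given $\theta\in\mathbb Q^D$, we can find a maximizer of $\theta^\top x$ over $\mathcal X$.

**Assumption 2 (Conditional generator).** There are a known integer $\alpha\ge1$ and a procedure $\mathtt{Gen}(h,\ell,a)$, whose inputs are a penalty $h$, a label vector $\ell\in\mathbb Z_{\ge0}^D$ and a target $a\in\mathbb Z$. It returns either "none" or a design $x\in\mathcal X$ with
$$\ell^\top x=a\quad\text{and}\quad h(x)\le\alpha .$$
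It returns a design whenever some $x\in\mathcal X$ satisfies $\ell^\top x=a$ and $h(x)\le1$.

Label vectors are written in unary and all other numbers in binary. The generator may therefore take time polynomial in $\|\ell\|_\infty$. Section 6.1 verifies both assumptions for concrete families.

## 4 Preference Optimization via Conditional Generation

**Notation.** We write $\|z\|_\Sigma^2=z^\top\Sigma z$ and set
$$m=64D\alpha,\qquad K=D^2\lceil\log_2D\rceil+2,\qquad N=m^4/4,\qquad B=2D,$$
$$\delta=m^{-4},\qquad\rho=m^{-9},\qquad\eta=m^{-12}.$$

### 4.1 Ranking, Latent Coordinates and Pseudo-Labels

To **rank** a set of designs, compare every pair once and order the designs by decreasing number of wins.

A **frame** is a list $x_0,\dots,x_d$ of affinely independent points of $\{0,1\}^D$. With $A=[x_1-x_0,\dots,x_d-x_0]$, every point decomposes as
$$x=x_0+Az(x)+x_\perp,\qquad z(x)=(A^\top A)^{-1}A^\top(x-x_0).$$
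A point $y$ *escapes* the frame if $y_\perp\ne0$ or $\|z(y)\|_\infty>2$. To *update* the frame with such a point, append $y$ if $y_\perp\neq0$. Otherwise replace $x_i$ by $y$, for some $i\ge1$ with $|z_i(y)|>2$.

A **sweep** $\mathtt{Sweep}(g_1,g_2;q)$ takes two rational affine functions and a positive integer $q$. It forms the pseudo-label vector
$$\ell=\ell_1+Dq\,\ell_2,\qquad \ell_i=\lfloor q\nabla g_i\rfloor \bmod q\quad\text{(entrywise)}.$$
It then calls $\mathtt{Gen}(h,\ell,a)$ with the current penalty $h$ for $a=0,\dots,(Dq)^2$, and outputs the designs returned. Reduction modulo $q$ keeps the labels small even when $g_i$ has exponentially large coefficients.

### 4.2 Meta Algorithm

**Algorithm 1.** Set $h=0$ and run the following phase $K$ times.

1. **Initialization.** Let $x_0=\mathtt{Gen}(h,0,0)$, and stop if the answer is "none". Start with the frame $(x_0)$.

2. **Subspace learning.** For each coordinate function $g$ of $x\mapsto z(x)$ or $x\mapsto x_\perp$, and each integer $j$ with $|j|\le2D\lceil\log_2D\rceil$, run $\mathtt{Sweep}(g/2^{j+2},0;8D)$. If $d=0$, stop. Rank the frame, and call its first and last members $x^+$ and $x^-$. Set $\hat\beta=0\in\mathbb Q^d$, and let $V$ be the list of the $d$ unit vectors. Throughout, $\Sigma=\sum_{v\in V}vv^\top$.

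3. **Conditioned generation.** For each $v\in V$, run
$$\mathtt{Sweep}\big(\hat\beta^\top z(\cdot)/m^2,\ v^\top\Sigma^{-1}z(\cdot)/m^2;\ Dm^{14}\big).$$
Let $Y$ be the set of designs output by these sweeps.

4. **Reward learning.** Look for $y,y'\in Y$ whose difference $z=z(y)-z(y')$ satisfies
$$|\hat\beta^\top z|\le2\eta\quad\text{and}\quad\|z\|_{\Sigma^{-1}}>\rho.\tag{1}$$
If there is no such pair, go to Step 5. Otherwise compare the pair, and name them so that $y$ wins. Let $v=\lambda z$, where $\lambda$ is the integer power of two with $\frac1{2m}<\|v\|_{\Sigma^{-1}}\le\frac1m$. Append $v$ to $V$, and add $\frac Bm\Sigma^{-1}v$ to $\hat\beta$, using the new $\Sigma$. Stop if this is the $N$-th reward update since Step 2. Otherwise return to Step 3.

5. **Penalty update.** Rank $Y$ as $y_1,y_2,\dots$. Let $U_j$ be the set of $\theta\in\mathbb R^D$ satisfying
   - (a) $\theta^\top(x^+-x^-)=1$;
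   - (b) $|v^\top(A^\top\theta-\hat\beta)|\le B$ for all $v\in V$;
   - (c) $\theta^\top y_i\ge\theta^\top y_{i'}-\delta$ for all $i\le i'$;
   - (d) $\theta^\top x\le\theta^\top y_1+2\delta$ for all $x\in\mathcal X$;
   - (e) $\theta^\top y_j\ge\theta^\top y_1-\delta$.

   Stop if every $U_j$ is empty. Otherwise take the **largest** $j$ with $U_j\neq\emptyset$, find a rational $\theta\in U_j$, and set
$$s(x)=\theta^\top(y_1-x)+2\delta,\qquad h\leftarrow h+4D\alpha\,s.$$

**Restart rule.** Whenever a sweep outputs a design that escapes the frame, update the frame with it and return to the beginning of Step 2.

**Output.** On stopping, or after $K$ phases, rank all designs generated so far and return the first.

By (d), $h$ remains a penalty whatever answers are received. The algorithm does not need to know $\tau$.

## 5 Analysis of Reward-Conditioned Generation

Assume that preferences are $\tau$-accurate. Call a phase *regular* if $h(x^*)\le1$ at its start and its base design satisfies $\mathtt{SubOpt}(x_0)>m^{13}\tau$. The first condition ensures that $x_0$ exists, and $x_0$ does not change during the phase.

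### 5.1 Sub-Optimality Decomposition

For a candidate reward $\theta$ and a design $y$, put $z=z(x^*)-z(y)$. Then
$$\theta^\top(x^*-y)=\underbrace{(A^\top\theta-\hat\beta)^\top z}_{\mathcal E_1:\ \text{off-policy error}}+\underbrace{\hat\beta^\top z}_{\mathcal E_2:\ \text{conditioning error}}+\underbrace{\theta^\top(x^*_\perp-y_\perp)}_{\mathcal E_3:\ \text{off-subspace error}}.\tag{2}$$
Step 2 removes $\mathcal E_3$, Step 3 controls $\mathcal E_2$, and Step 4 controls $\mathcal E_1$.

### 5.2 Fidelity of the Generated Designs

**Proposition 1 (Subspace fidelity).** In a regular phase, whenever the sweeps of Step 2 finish without a restart, we have $d\ge1$, $x^*_\perp=0$ and $\|z(x^*)\|_\infty\le8$. Moreover,
$$\Delta:=f^*(x^+)-f^*(x^-)>\tau/\eta,$$
and $\beta^*:=A^\top\theta^*/\Delta$ satisfies $\|\beta^*\|_\infty\le2$.

**Proposition 2 (A uniform proxy for the optimum).** A regular phase reaches Step 5. At that point $\bar\theta:=\theta^*/\Delta$ satisfies (b), and there is one design $y\in Y$ such that
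$$|\theta^\top(x^*-y)|\le\delta\quad\text{for every }\theta\text{ satisfying (b)}.$$

Appendix B contains both proofs. Proposition 2 does not say that $\theta^*$ has been estimated accurately, which may be impossible. It says that all plausible rewards agree that $y$ is about as good as $x^*$.

### 5.3 Progress across Phases

**Proposition 3 (Valid penalty).** A regular phase completes Step 5, and its function $s$ satisfies
$$s\ge0\text{ on }\mathcal X,\qquad s(x^-)\ge1,\qquad s(x^*)\le5\delta.$$

**Proposition 4 (Few phases).** There do not exist points $u_1,\dots,u_K\in\{0,1\}^D$ and affine functions $s_1,\dots,s_K$ with $s_k(u_k)\ge1$ for all $k$ and $0\le s_k(u_l)\le\frac1{4D}$ for all $k<l$.

See Appendix C for the proofs. The choice of the largest $j$ in Step 5 is essential. We do not know the proxy's position in the ranking, so we select a plausible reward that is nearly constant on as long a prefix as possible. That prefix must contain the proxy.

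## 6 Optimization Theory

**Theorem 1 (Sub-optimality of the output).** Under Assumptions 1 and 2, Algorithm 1 is a deterministic oracle algorithm with running time polynomial in $D$ and $\alpha$, whatever answers it receives. For every $\theta^*\in\mathbb R^D$ and $\tau\geq0$, if the preferences are $\tau$-accurate, its output satisfies
$$\mathtt{SubOpt}(\hat x)\le\big((64D\alpha)^{13}+2\big)\,\tau .$$
In particular, $\hat x$ is optimal when $\tau=0$.

The proof is in Appendix C.

### 6.1 Results under Exact Comparisons

An *exact-value algorithm* for $\mathcal X$ takes $\ell\in\mathbb Z^D$, in unary, and $a\in\mathbb Z$. In polynomial time it finds $x\in\mathcal X$ with $\ell^\top x=a$, or reports that none exists.

**Proposition 5 (Constructing a generator).** Suppose that $\mathcal X$ has an exact-value algorithm. Suppose also that $\operatorname{conv}(\mathcal X)$ is described by inequalities with integer data of absolute value at most $\kappa$, and that a violated one can be found in polynomial time. Then Assumptions 1 and 2 hold with $\alpha=1+D(D+1)\kappa$, in time polynomial in the input length and $\kappa$.

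**Theorem 2 (Classical families).** Let $\mathcal X$ be a nonempty family of one of the following kinds:

1. the perfect matchings of an arbitrary graph;
2. the common bases of two matroids represented over $\mathbb Q$, including the arborescences of a rooted digraph;
3. the subgraphs of a graph with prescribed degrees, or its $T$-joins;
4. the cuts of a connected planar graph, including the empty cut.

For arbitrary real weights and $\tau=0$, an optimal member can be found with probability at least $1-p$, in time polynomial in the instance size and $\log(1/p)$. Only members of $\mathcal X$ are compared. For arborescences and for perfect matchings of planar graphs, the algorithm is deterministic.

A *slice* of $\mathcal X$ is a set $\{x\in\mathcal X:\ell^\top x=a\}$, with $\ell\in\mathbb Z^D_{\ge0}$ in unary. Optimizing over a slice includes detecting that it is empty.

**Theorem 3 (Comparisons versus known weights).** Let $\tau=0$.

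1. For any class of families, linear optimization over slices with known rational weights is solvable in polynomial time if and only if it is solvable in polynomial time with unknown real weights and comparisons within the slice.
2. If $\theta^*$ is integral and $\|\theta^*\|_\infty\le W$ for a known integer $W\geq1$, an exact-value algorithm alone suffices to find an optimum in time polynomial in the instance size and $W$.

Appendix D proves Proposition 5 and both theorems.

**Implications and Discussions:**

1) Theorem 2 extends [8, Theorem 1.10] from $K_{n,n}$ to all graphs, bipartite or not. Randomness enters only through the exact-value subroutine.

2) Theorem 1 makes no assumption on the facets of $\operatorname{conv}(\mathcal X)$. This is what makes the equivalence in Theorem 3 possible.

3) The second part of Theorem 3 extends the pseudo-polynomial time bound for optimization in [8, Theorem 1.5] beyond linear matroids. It applies, for example, to linear matroid parity bases [6].

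4) Assumption 2 is a real restriction. We make no claim for families without a generator, such as common bases of matroids given only by independence oracles. We also use many more comparisons than the $\tilde O(D^2)$ that suffice with unlimited computation.

### 6.2 Results under Bradley–Terry Preferences

**Theorem 4.** Suppose Assumptions 1 and 2 hold and preferences follow the Bradley–Terry model. For any $\varepsilon,p\in(0,1)$, a design with $\mathtt{SubOpt}(\hat x)\le\varepsilon$ can be found with probability at least $1-p$. The time and the number of comparisons are polynomial in $D$, $\alpha$, $1/\varepsilon$ and $\log(1/p)$, uniformly over $\theta^*\in\mathbb R^D$.

The proof is in Appendix D. Likelihood analyses of passively collected preferences, such as that of [17], deteriorate when reward gaps are large, because the logistic link flattens. With adaptive queries, Algorithm 1 uses only the signs of such gaps, so their size has no cost.

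## Appendix A. Supporting Lemmas

We use the following form of the ellipsoid method [12, §§6.4–6.5].

**Fact.** Let a polyhedron in $\mathbb R^D$ be defined by rational inequalities, each of encoding length at most $L$. Suppose an oracle, given a point, returns a violated one or confirms that there is none. In oracle-polynomial time, one can find a point of the polyhedron of encoding length $\operatorname{poly}(D,L)$, or decide that it is empty. For a rational objective with finite optimum, one can also find an optimal dual solution supported on at most $D$ of the inequalities.

**Lemma 1 (Ranking).** Under $\tau$-accurate preferences, if $x$ is ranked no later than $y$, then $f^*(x)\ge f^*(y)-2\tau$.

*Proof.* Suppose $f^*(y)>f^*(x)+2\tau$. Then $y$ beats $x$. Any $u$ beaten by $x$ has $f^*(u)\le f^*(x)+\tau<f^*(y)-\tau$, so $y$ beats $u$ as well. Thus $y$ has strictly more wins than $x$, a contradiction. ∎

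**Lemma 2 (Frames).** A frame can be updated at most $K-2$ times in succession.

*Proof.* The number $\det(A^\top A)$ is a positive integer, and it is at most $D^D$ by Hadamard's inequality. Replacing $x_i$ by $y$ multiplies it by $z_i(y)^2>4$. Hence each dimension $d\in\{1,\dots,D\}$ allows at most $\frac D2\log_2D$ replacements. There are at most $D$ appends. The total is at most $D+\frac{D^2}2\log_2D\le K-2$. ∎

**Lemma 3 (Sweeps).** If $x\in\mathcal X$ and $h(x)\le1$, then $\mathtt{Sweep}(g_1,g_2;q)$ outputs a design $y$ with
$$\operatorname{dist}\big(g_i(x)-g_i(y),\mathbb Z\big)\le D/q\qquad(i=1,2).$$

*Proof.* On $\{0,1\}^D$, each $\ell_i^\top x$ is an integer in $[0,Dq)$. The target $a=\ell^\top x$ is therefore tried, and it yields $y$ with $\ell^\top y=\ell^\top x$. Uniqueness of digits in base $Dq$ gives $\ell_i^\top(x-y)=0$ for both $i$.

Write $\nabla g_i=\ell_i/q+n_i+r_i$, with $n_i\in\mathbb Z^D$ and $r_i\in[0,1/q)^D$. Then $g_i(x)-g_i(y)$ differs from the integer $n_i^\top(x-y)$ by at most $D/q$. ∎

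## Appendix B. Omitted Proofs in Section 5.2

### B.1 Proof of Proposition 1

Let $g$ be a coordinate function used in Step 2, and suppose $g(x^*)\ne0$. By Cramer's rule, $g(x^*)$ is an integer multiple of $1/\det(A^\top A)$, where the empty determinant is $1$. The entries of $A^\top A$ and $A^\top(x^*-x_0)$ have absolute value at most $D$, and $\|x^*_\perp\|_2\le\sqrt D$. Hadamard's inequality therefore gives
$$D^{-D}\le|g(x^*)|\le D^{2D}.$$
So Step 2 uses the integer $j$ with $2^j\le|g(x^*)|<2^{j+1}$.

The number $g(x^*)/2^{j+2}$ is at distance at least $1/4$ from $\mathbb Z$. By Lemma 3, some output $y$ has $g(y)/2^{j+2}$ at distance at least $1/8$ from $\mathbb Z$. Hence
$$|g(y)|\ge2^{j-1}>|g(x^*)|/4.$$
No output escapes the frame, so $x^*_\perp=0$ and $\|z(x^*)\|_\infty\le8$. If $d=0$, this would give $x^*=x_0$, contradicting regularity.

By Lemma 1, every frame point has reward in $[f^*(x^-)-2\tau,\ f^*(x^+)+2\tau]$. Thus $\|A^\top\theta^*\|_\infty\le\Delta+4\tau$, and
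$$m^{13}\tau<\mathtt{SubOpt}(x_0)=\theta^{*\top}Az(x^*)\le8D(\Delta+4\tau).$$
Since $m\ge64D$, we get $\Delta>(8m^{12}-4)\tau\ge\tau/\eta$. In particular, $\Delta>0$ even when $\tau=0$. Finally, $\|\beta^*\|_\infty\le1+4\eta\le2$. ∎

### B.2 Proof of Proposition 2

By Lemma 2, there are finitely many restarts. Consider the part of the phase after the last one. The frame is fixed, Proposition 1 applies, and no generated design escapes.

**Confidence bound.** We show by induction that $\|\beta^*-\hat\beta\|_\Sigma\le B$ during the first $N$ reward updates. Initially, the squared norm is at most $4D\le B^2/2$.

Consider an update with $v=\lambda z$. Let $e=\beta^*-\hat\beta$ and $\Sigma$ denote the values before it. Put $\Sigma'=\Sigma+vv^\top$, $\mu=B/m$ and $t=e^\top v$. The new error $e'=e-\mu\Sigma'^{-1}v$ satisfies
$$\|e'\|_{\Sigma'}^2=\|e\|_\Sigma^2+(t^2-2\mu t)+\mu^2\|v\|_{\Sigma'^{-1}}^2 .$$
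The last term is at most $B^2m^{-4}$. Cauchy–Schwarz gives $|t|\le\mu$, so the middle term is nonpositive when $t\ge0$.

Since $y$ won the comparison, $\beta^{*\top}z\ge-\tau/\Delta\ge-\eta$. By (1), $|\hat\beta^\top z|\le2\eta$ and $\lambda\le1/(m\rho)=m^8$. Hence $t\ge-3\lambda\eta\ge-3m^{-4}$. When $t<0$, the middle term is therefore at most
$$3\mu|t|\le9Bm^{-5}\le B^2m^{-4}.$$
Each update adds at most $2B^2m^{-4}$ to the squared norm. So $N$ updates add at most $B^2/2$, which completes the induction.

**Number of updates.** Each update multiplies $\det\Sigma$ by
$$1+\|v\|^2_{\Sigma^{-1}}>1+\tfrac1{4m^2}\ge e^{1/(8m^2)}.$$
After $N$ updates we would have $\ln\det\Sigma\ge m^2/32$.

On the other hand, $\|z\|_\infty\le4$ gives $\|v\|_2^2\le16Dm^{16}\le m^{17}$. Thus $\Sigma\preceq m^{21}I$, and
$$\ln\det\Sigma\le21D\ln m\le\tfrac{21}{64}m\ln m<m^2/32,$$
because $m\ge128$. There are therefore fewer than $N$ updates, and the phase reaches Step 5. Since
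$$\sum_{v\in V}\big(v^\top(\beta^*-\hat\beta)\big)^2=\|\beta^*-\hat\beta\|_\Sigma^2\le B^2,$$
the vector $\bar\theta$ satisfies (b).

**The proxy.** From $\Sigma\succeq I$ and $\Sigma\succeq vv^\top$, we obtain
$$\|\hat\beta\|_2\le B+2\sqrt D\le4D,\qquad\|\Sigma^{-1}v\|_2\le\|v\|_{\Sigma^{-1}}\le1\quad(v\in V).$$
Every $y\in Y$ has $\|z(x^*)-z(y)\|_2\le10\sqrt D$. So each function swept in Step 3 differs between $x^*$ and $y$ by at most $40D^{3/2}/m^2<1/2$. For such a difference, the distance to $\mathbb Z$ equals the absolute value. Lemma 3 thus gives, for each $v\in V$, a design $y_v\in Y$ with
$$|\hat\beta^\top(z(x^*)-z(y_v))|\le\eta,\qquad|v^\top\Sigma^{-1}(z(x^*)-z(y_v))|\le\eta .$$

Let $y$ be any one of these designs, and put $z=z(x^*)-z(y)$. For each $v$, the predicted rewards of $y_v$ and $y$ differ by at most $2\eta$. No pair satisfies (1), so $\|z(y_v)-z(y)\|_{\Sigma^{-1}}\le\rho$. By Cauchy–Schwarz,
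$$|v^\top\Sigma^{-1}z|\le\eta+\rho\le2\rho\qquad\text{for all }v\in V.$$

Now let $\theta$ satisfy (b), and apply (2). We have $\mathcal E_3=0$ and $|\mathcal E_2|\le\eta$. Inserting $I=\sum_vvv^\top\Sigma^{-1}$ gives
$$|\mathcal E_1|\le\sum_{v\in V}|v^\top(A^\top\theta-\hat\beta)|\,|v^\top\Sigma^{-1}z|\le(D+N)\cdot B\cdot2\rho\le4Dm^{-5}.$$
The total is at most $4Dm^{-5}+m^{-12}\le\delta$. ∎

## Appendix C. Omitted Proofs in Section 5.3 and Proof of Theorem 1

### C.1 Proof of Proposition 3

Let $y_i$ be the proxy from Proposition 2. We first show that $\bar\theta\in U_i$.

Condition (a) holds by the definition of $\Delta$, and (b) holds by Proposition 2. Condition (c) follows from Lemma 1 and $2\tau/\Delta\le2\eta\le\delta$. For (d), every $x\in\mathcal X$ satisfies
$$\bar\theta^\top x\le\bar\theta^\top x^*\le\bar\theta^\top y_i+\delta\le\bar\theta^\top y_1+2\delta .$$
For (e), we have $\bar\theta^\top y_i\ge\bar\theta^\top x^*-\delta\ge\bar\theta^\top y_1-\delta$.

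Step 5 therefore selects some $j\ge i$ and some $\theta\in U_j$. By (d), $s\ge0$ on $\mathcal X$. By (a), $s(x^-)=s(x^+)+1\ge1$. Applying Proposition 2, (c) and (e) in that order gives
$$\theta^\top x^*\ge\theta^\top y_i-\delta\ge\theta^\top y_j-2\delta\ge\theta^\top y_1-3\delta .$$
Hence $s(x^*)\le5\delta$. ∎

### C.2 Proof of Proposition 4

Suppose such sequences exist. Start from the frame $(u_K)$ and process $u_{K-1},\dots,u_1$ in this order. When $u_k$ is processed, the frame consists of points $u_l$ with $l>k$. If $u_k$ did not escape, we would have
$$s_k(u_k)=s_k(x_0)+\sum_{i=1}^d z_i(u_k)\big(s_k(x_i)-s_k(x_0)\big)\le\frac{1+2D}{4D}<1 .$$
So $u_k$ escapes, and we update the frame with it. This produces $K-1$ updates, contradicting Lemma 2. ∎

### C.3 Proof of Theorem 1

**Sub-optimality.** The first call to $\mathtt{Gen}$ succeeds, so the output is defined. Suppose that every generated design has sub-optimality greater than $m^{13}\tau$. Let $h_k$ be the penalty at the start of phase $k$. If all earlier phases are regular, Proposition 3 and $K\le2D^3$ give
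$$h_k(x^*)\le K\cdot4D\alpha\cdot5\delta\le40D^4\alpha/m^4\le1 .$$
Thus phase $k$ is regular too. By induction, all $K$ phases are regular and complete.

Let $s_k$ be the function produced by phase $k$, and let $u_k$ be its final design $x^-$. Then $s_k(u_k)\ge1$. The design $u_l$ was generated under the penalty $h_l$, so
$$4D\alpha\sum_{k<l}s_k(u_l)=h_l(u_l)\le\alpha .$$
All terms are nonnegative, so $0\le s_k(u_l)\le\frac1{4D}$ for $k<l$. This contradicts Proposition 4.

Some generated design therefore has sub-optimality at most $m^{13}\tau$. By Lemma 1, the final ranking loses at most a further $2\tau$.

**Running time.** There are at most $K$ phases, fewer than $K$ restarts in each, and at most $N$ reward updates between restarts. Every sweep has $q\le Dm^{14}$. The numbers of generator calls and comparisons, and the entries of all label vectors, are therefore polynomial in $m$.

It remains to bound encoding lengths. The maps $z(\cdot)$ and $(\cdot)_\perp$ are computed from $0/1$ points. Every scale $\lambda$ lies in $[1/(8m\sqrt D),\,m^8]$. Hence all vectors in $V$, and all matrices $\Sigma$ and $\Sigma^{-1}$, have polynomial length. So does $\hat\beta$, which is a sum of at most $N$ terms of the form $\frac Bm\Sigma^{-1}v$.

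Each inequality defining $U_j$ thus has length $\operatorname{poly}(m)$, with a bound independent of $h$. Assumption 1 separates the constraints (d), and the other constraints are listed explicitly. By the Fact in Appendix A, Step 5 takes polynomial time and produces $s$ of length $\operatorname{poly}(m)$. The penalty $h$ is $4D\alpha$ times a sum of at most $K$ such functions. None of these bounds uses the accuracy of the answers. ∎

## Appendix D. Omitted Proofs in Section 6

### D.1 Proof of Proposition 5

Assumption 1 follows from the equivalence of separation and optimization [12].

Write the inequalities as $\sigma_r(x)\ge0$. On $\mathcal X$, each affine function $\sigma_r$ takes integer values in $[0,(D+1)\kappa]$. Given a penalty $h$, the Fact in Appendix A yields an identity
$$h(x)=h_{\min}+\sum_{r\in R}\omega_r\sigma_r(x),\qquad|R|\le D,\quad\omega_r\ge0,$$
where $h_{\min}=\min_{\mathcal X}h\ge0$. Return "none" if $h_{\min}>1$ or $a\notin[0,\|\ell\|_1]$.

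Otherwise, let $\sigma$ be the sum of those $\sigma_r$, $r\in R$, with $\omega_r>1$. For $x\in\mathcal X$,
$$h(x)\le1\ \Longrightarrow\ \sigma(x)=0\ \Longrightarrow\ h(x)\le1+D(D+1)\kappa .$$
Ask the exact-value algorithm for a design with
$$\ell^\top x+(\|\ell\|_1+1)\,\sigma(x)=a .$$
On $\mathcal X$, this equation holds exactly when $\ell^\top x=a$ and $\sigma(x)=0$. Its coefficients are polynomially bounded in $D$, $\kappa$ and $\|\ell\|_\infty$. ∎

### D.2 Proof of Theorem 2

**Items 1 and 2.** The perfect matching polytope is described by nonnegativity, degree equations and odd-cut inequalities. The common base polytope is described by nonnegativity, a cardinality equation and the rank inequalities of both matroids [10]. In each case $\kappa\le D$, and separation takes polynomial time [19, 9].

For both families, a member of prescribed unary weight can be found in randomized polynomial time when one exists [18, 6]. For arborescences and planar perfect matchings, deterministic algorithms are given in [3]. All members of each family have the same cardinality, so negative labels can be removed by a shift.

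Apply Proposition 5 and Theorem 1. Outputs of the exact-value algorithm can be checked, so its only possible error is a false "none". Repeating each call makes the total error probability at most $p$.

**Items 3 and 4.** Suppose $\mathcal X$ is a coordinate projection of $\mathcal X'$. A linear reward on $\mathcal X$ lifts to one on $\mathcal X'$, and two members of $\mathcal X'$ are compared by comparing their projections. It is therefore enough to express each family as a projection of the perfect matchings of a polynomial-size graph.

Give each original edge two private endpoints, called ports, and replace each vertex $u$ by a gadget on its ports.

- For prescribed degree $b_u$, add $\deg(u)-b_u$ new vertices, each adjacent to all ports of $u$ [23].
- For $T$-joins, form a clique on the ports of $u$. Include one extra vertex in the clique if $\deg(u)-\mathbf 1\{u\in T\}$ is odd.

A set of original edges extends to a perfect matching exactly when it has the required degrees or parities. Finally, the cuts of a connected planar graph are the $\emptyset$-joins of its dual. ∎

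### D.3 Proof of Theorem 3

**Part 1.** Known weights can simulate comparisons, which gives one direction.

For the other, detect emptiness with the known-weight algorithm. Let $\mathcal S=\{x\in\mathcal X:\ell^\top x=a\}$ be nonempty, and put $M=\|\ell\|_1+1$. Assumption 1 holds for $\mathcal S$ by hypothesis. The subset of $\mathcal S$ on which $\ell'^\top x=a'$ is the slice of $\mathcal X$ with label vector $\ell+M\ell'$ and target $a+Ma'$. Minimize $h$ over this slice, and return the minimizer if its penalty is at most $1$. This is a generator for $\mathcal S$ with $\alpha=1$, so Theorem 1 applies.

**Part 2.** When $h=0$, an exact-value algorithm serves as a generator for any $\alpha$. Take $\alpha=W$, run the first phase until it stops or reaches Step 5, and return the top-ranked generated design.

If the phase is not regular, then $x_0$ is optimal. Otherwise, Proposition 2 gives a generated design $y$ with
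$$\mathtt{SubOpt}(y)\le\delta\Delta\le\delta DW<1.$$
Rewards are integers, so $y$ is optimal. In both cases, Lemma 1 shows that the returned design is optimal. ∎

### D.4 Proof of Theorem 4

Set $\tau=\varepsilon/(m^{13}+2)$, and let $Q=\operatorname{poly}(m)$ bound the number of comparisons in Algorithm 1. The logistic function is concave on $[0,1]$ and exceeds $0.7$ at $1$. So when a reward gap exceeds $\tau$, the better design wins with probability at least $\frac12+\frac\tau5$.

Answer each comparison by the majority of $\lceil13\tau^{-2}\ln(Q/p)\rceil$ fresh queries. By Hoeffding's inequality, conditional on the past, the answer fails to be $\tau$-accurate with probability at most $p/Q$. With probability at least $1-p$, all answers are $\tau$-accurate, and Theorem 1 gives $\mathtt{SubOpt}(\hat x)\le\varepsilon$. ∎
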